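# PROBABILITY TABLES OF SMALL TENSOR RANK AND NEARLY MAXIMAL MONOTONE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

Tensor rank-one decomposition speeds up probabilistic inference with the help of negative numbers. We compare it with monotone arithmetic circuits, which only add and multiply nonnegative numbers, and show that the gain can be almost the entire size of the table. For any variables with $N$ joint states, $N$ large, there is a probability table of tensor rank $O(\log^8 N)$ that needs monotone circuits of size $\Omega(N/\log^3 N)$. Size $6N$ suffices for every table. Smaller monotone circuits stay at total variation distance at least $0.48$ from this table, while the uniform table is within $0.49$. For a fixed number $m$ of variables with $n$ states each, $n$ large, we obtain the lower bound $n^{m-\varepsilon}$ for exact computation of a table of rank $O(m^4/\varepsilon^2)$, independent of $n$. Both constructions are probabilistic.

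Keywords: probabilistic inference, tensor rank, monotone arithmetic circuits, lower bounds

AMS Subject Classification: 68T37, 15A69, 68Q17

## 1. INTRODUCTION

Exact inference in a Bayesian network often depends on replacing its large probability tables by something smaller. Most replacements, such as parent divorcing [15], introduce auxiliary variables and keep all numbers nonnegative. Building on [9], Savicky and Vomlel [17] instead wrote a table as a sum of products of real vectors, and they pointed to the negative entries as a source of compactness. However, parent divorcing is also efficient for maximum, addition, parity and their noisy versions, which are their main examples. This leaves open how much negative numbers can gain over the best nonnegative representation.

We show that the gain is nearly as large as it could be. There are tables of polylogarithmic rank for which no monotone circuit improves on listing all the entries by more than a polylogarithmic factor, even if a large constant error is allowed (Theorem 1). If the number of variables is fixed, exact computation of a table of constant rank with $N$ entries can require $N^{1-\varepsilon}$ monotone operations (Theorem 2). Our tables are drawn at random and have these properties with probability tending to one. We do not give a deterministic construction.

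Let variable $X_i$, $i=1,\dots,m$, have a finite set $\mathcal X_i$ of at least two states. For $S\subseteq\{1,\dots,m\}$ put $\mathcal X_S=\times_{i\in S}\mathcal X_i$ and let $S^c$ be the complement of $S$. We write $\mathcal X$ for the full product and $N=|\mathcal X|$. A *table* is a function $\psi:\mathcal X\to\mathbb R$. A *probability table* is nonnegative and sums to one. The total variation distance of two probability tables is
$$\operatorname{dist}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|.$$
The average of $\psi$ over a set $R$ is denoted by $\operatorname{avg}_R\psi$, and $I(\cdot)$ is the indicator of a condition. Logarithms are natural.

**Definition 1. Tensor rank.** A *tensor rank-one decomposition* of $\psi$ of length $r$ is an identity
$$\psi(x)=\sum_{b=1}^r\prod_{i=1}^m\varphi_{i,b}(x_i),\qquad \varphi_{i,b}:\mathcal X_i\to\mathbb R .$$
The least possible length is $\operatorname{rank}(\psi)$.

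**Definition 2. Monotone complexity.** Take an indeterminate $\lambda_{i,a}$ for every $i$ and $a\in\mathcal X_i$. For $x\in\mathcal X_S$ let $\lambda^x=\prod_{i\in S}\lambda_{i,x_i}$. The *network polynomial* [8] of $\psi$ is
$$F_\psi=\sum_{x\in\mathcal X}\psi(x)\lambda^x .$$
A *monotone circuit* is a directed acyclic graph with one output node. Its leaves are indeterminates or nonnegative real constants, and every other node adds or multiplies its two children. For $\psi\ge0$, the least number of nodes in a monotone circuit computing $F_\psi$ is denoted by $\operatorname{mon}(\psi)$.

**Remark.** Expanding $F_\psi$ one variable at a time gives $\operatorname{mon}(\psi)\le 6N$. If negative constants are permitted, $O(\operatorname{rank}(\psi)\sum_i|\mathcal X_i|)$ nodes suffice.

**Example 1.** The table $I(x_1\oplus\dots\oplus x_m=0)$, $m\ge2$, has rank two. A decomposition with nonnegative vectors needs $2^{m-1}$ terms, since each term is supported on a single point. Nevertheless, a chain of partial parities gives a monotone circuit of size $O(m)$. A comparison with nonnegative rank-one decompositions alone would therefore overstate the role of negative numbers.

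Section 2 interprets the results for inference and relates them to earlier work. Section 3 contains the lower bounds. Section 4 shows that an unbounded rank is necessary when a constant error is allowed.

## 2. NEGATIVE NUMBERS AND PROBABILISTIC INFERENCE

If likelihoods are substituted for the indeterminates, $F_P$ evaluates to the probability of the evidence. Suppose that $P$ is the marginal of a graphical model with nonnegative potentials and any number of auxiliary variables. Then variable elimination, or the collect phase of junction tree propagation, is a monotone circuit for $F_P$. So $\operatorname{mon}(P)$ bounds the cost of these methods from below, up to a constant factor, whatever auxiliary variables and triangulation are chosen. Procedures that subtract, divide or branch on the evidence are outside this model.

Consider a binary variable $Y$ with $m$ binary parents. For sets $S_b$ of parents and real weights $c_b$ let
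$$g(x)=\sum_{b=1}^k c_b\,(-1)^{\sum_{i\in S_b}x_i},\qquad P(Y=1\mid x)=\frac{g(x)^2}{\max_{x'} g(x')^2}.$$
This conditional probability table is built from parities and a weighted sum. Expanding the square shows that its rank is at most $k^2+1$. The transformation of [17] then gives a junction tree of total size at most $2(m+1)(k^2+1)$.

The proof of Theorem 1 shows what happens for random sets and weights with $k$ of order $m^4$. Take a uniform prior on the parents and observe $Y=1$. Every monotone circuit for the posterior, or for any probability table within distance $0.47$ of it, has size $\Omega(2^m/m^3)$. The junction tree with negative entries has size $O(m^9)$.

The power of subtraction has a long history in arithmetic complexity. Valiant [18] found polynomials in $m$ variables with circuits of polynomial size and monotone complexity $2^{\Omega(\sqrt m)}$. A separation with an upper bound of depth three appeared in [6], and a lower bound $2^{\Omega(m)}$ for an efficiently computable polynomial in [5]. The preprint [19] obtains $2^{\Omega(m)}$ against linear size. Related separations for probabilistic models with a prescribed structure are in [12, 14]. Kwan, Sauermann and Zhao [13] constructed nonnegative $n\times n$ matrices of rank $n^{o(1)}$ and nonnegative rank $n^{1-o(1)}$.

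The closest work is that of Cavalar, Fabris, Mukhopadhyay, Srinivasan and Yehudayoff [4]. Their explicit polynomials have depth-three circuits of size $O(m^3)$ and monotone complexity $2^{\Omega(m)}$. For $n$ variables and constant degree $d$, they separate depth-three size $O(n\log^2 n)$ from monotone size $(n/d)^{\Omega(d)}$. They ask whether the latter bound can be raised to $\Omega(\binom nd)$. Corollary 1 achieves this up to a factor $\log^3 n$, with depth-three size $O(n\log^8 n)$. The method of [4] counts products over balanced partitions of the variables, so it cannot prove a bound much above the square root of the number of entries.

Our proofs use several known ideas. Gashkov and Sergeev [11] proved nearly maximal monotone bounds for polynomials whose supports contain no large product set. We know of no small circuits with subtraction for those polynomials. Lemma 1 is a weighted version of their method, and it also applies to tables without zeros. The union bound in Lemma 2 follows the existence proof for two-source extractors [7]. The signed test and the conditioning in Section 3.2 have counterparts in lower bounds for set disjointness [2, 16]. The subsampling of columns is familiar from estimates of the cut norm [1].

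## 3. LOWER BOUNDS ON MONOTONE COMPLEXITY

We first show that a table with a small monotone circuit is a mixture of product sets, apart from a small number of entries.

**Lemma 1.** Let $L\ge2$. Let $\mathcal F$ be a family of nonempty subsets of the sets $\mathcal X_S$ such that every subset of any $\mathcal X_S$ with more than $L$ elements contains a member of $\mathcal F$. Then every nonnegative table $\psi$ can be written as $\psi=\varrho+\sigma$, where

- $\varrho$ is a nonnegative combination of indicators of sets $A\times B$ with $A,B\in\mathcal F$, $A\subseteq\mathcal X_S$ and $B\subseteq\mathcal X_{S^c}$, and $S$ may depend on the term;
- $\sigma$ is nonnegative and has at most $2L^3\operatorname{mon}(\psi)$ nonzero entries.

**Proof.** We identify a table on $\mathcal X_S$ with its network polynomial. Every nonnegative table $u$ on $\mathcal X_S$ has a splitting
$$u=u^*+\bar u, \tag{1}$$
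where $u^*$ is a nonnegative combination of indicators of members of $\mathcal F$, and $\bar u\ge0$ has at most $L$ nonzero entries. Indeed, while the support has more than $L$ elements, choose $A\in\mathcal F$ inside it and subtract the indicator of $A$ multiplied by the minimum on $A$. Each such step shrinks the support.

Assume $\psi\ne0$ and take a circuit with $s=\operatorname{mon}(\psi)$ nodes. We may assume that no node computes zero and that every node has a path to the output. There is no cancellation along such a path. Hence, for each node, one fixed monomial completes every monomial of that node to a monomial of $F_\psi$. So every node computes a table on some $\mathcal X_S$.

List the nodes as $v_1,\dots,v_s$, with children before parents. We replace them in this order by polynomials with at most $L$ monomials. Let $u_j$ be the value of $v_j$ after the earlier nodes have been replaced. It has at most $L^2$ monomials. Split it by (1) and replace $v_j$ by $\bar u_j$. Let $F_j$ be the output after this step, and put $F_0=F_\psi$.

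As a function of the value of $v_j$ and of the indeterminates, the output is a polynomial with nonnegative coefficients. Therefore $F_{j-1}-F_j=u_j^*h_j$ for a polynomial $h_j$ with nonnegative coefficients. Summing over $j$ gives
$$F_\psi=\bar u_s+\sum_{j=1}^s u_j^*h_j .$$

Discard the terms with $u_j^*=0$. Every monomial of a remaining product occurs in $F_\psi$. Thus, if $u_j^*$ is a table on $\mathcal X_S$, then $h_j$ is a table on $\mathcal X_{S^c}$. Split $h_j$ by (1) and put
$$\varrho=\sum_j u_j^*h_j^*,\qquad \sigma=\bar u_s+\sum_j u_j^*\bar h_j .$$
Then $\varrho$ has the required form, and $\sigma$ has at most $L+sL^3\le 2sL^3$ nonzero entries. □

We will use three standard tail bounds [3].

- *Chernoff.* A sum of independent $[0,1]$-valued variables with total mean $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$.
- *Hoeffding.* An average of $\ell$ independent $[-1,1]$-valued variables differs from its mean by more than $\eta$ with probability at most $2e^{-\ell\eta^2/2}$.
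- *Gaussian concentration.* A $\Lambda$-Lipschitz function of a standard normal vector exceeds its mean by more than $\eta$ with probability at most $e^{-\eta^2/(2\Lambda^2)}$.

### 3.1. Arbitrary domains and polylogarithmic rank

For $i\le m$, $b\le k$ and $a\in\mathcal X_i$, let $\varphi_{i,b}(a)$ be uniform random signs. Let $c_1,\dots,c_k$ be standard normal. All these variables are independent. Define
$$\chi_b(x)=\prod_{i=1}^m\varphi_{i,b}(x_i),\qquad g(x)=\frac1{\sqrt k}\sum_{b=1}^k c_b\chi_b(x). \tag{2}$$
For $x\ne y$, the product $\chi_b(x)\chi_b(y)$ is a uniform sign. Given all the signs, each $g(x)$ is standard normal.

We write $G$ for a standard normal variable. A *$K$-rectangle* is a set $A\times B$ with $A\subseteq\mathcal X_S$, $B\subseteq\mathcal X_{S^c}$ and $|A|=|B|=K$, for some $S$.

**Lemma 2.** Let $w:\mathbb R\to[0,1]$ be $\Lambda$-Lipschitz, $\Lambda\ge1$, and let $0<\eta<1$. Put
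$$K=\lceil 12\Lambda^2\eta^{-2}\log N\rceil,\qquad k=12K^4 .$$
With probability at least $1-e^{-K^2}-N^{-K}$, every $K$-rectangle $R$ satisfies
$$\operatorname{avg}_R w(g)\le \mathbb E\,w(G)+\eta. \tag{3}$$

**Proof.** There are at most $2^mN^K\le N^{2K}\le e^{2K^2}$ such rectangles. For a rectangle $R$ and $u\in\{-1,1\}^R$ put
$$Y_b=\Big(K^{-2}\sum_{x\in R}u_x\chi_b(x)\Big)^2 .$$
These variables are independent, lie in $[0,1]$ and have mean $K^{-2}$. By Chernoff's bound, the inequality
$$\frac1k\sum_{b=1}^kY_b\le\frac2{K^2} \tag{4}$$
fails with probability at most $e^{-4K^2}$. There are $2^{K^2}$ choices of $u$. Hence (4) holds for all $R$ and $u$ with probability at least $1-e^{-K^2}$.

Fix signs with this property, and write $g_c$ for the table (2) with coefficient vector $c$. By (4) and the Cauchy–Schwarz inequality,
$$|\operatorname{avg}_R w(g_c)-\operatorname{avg}_R w(g_{c'})|
\le\Lambda\max_u K^{-2}\sum_{x\in R}u_x\,g_{c-c'}(x)
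\le\frac{\sqrt2\,\Lambda}{K}\|c-c'\|_2 .$$
The mean of $\operatorname{avg}_R w(g_c)$ is $\mathbb E\,w(G)$. By Gaussian concentration, (3) fails for a given $R$ with probability at most $\exp(-\eta^2K^2/(4\Lambda^2))\le N^{-3K}$. A union bound over $R$ completes the proof. □

**Lemma 3.** If $\mathbb E f(G)^2<\infty$, then $\operatorname{avg}_{\mathcal X}f(g)$ has mean $\mathbb E f(G)$ and variance at most $(N^{-1}+k^{-1/2})\operatorname{Var}f(G)$.

**Proof.** Condition on the signs. The conditional mean is always $\mathbb E f(G)$. The pair $g(x),g(y)$ is jointly normal with correlation
$$\rho_{xy}=k^{-1}\sum_b\chi_b(x)\chi_b(y).$$
If $a_j$ are the coefficients of $f$ in the orthonormal Hermite basis, the conditional covariance of $f(g(x))$ and $f(g(y))$ is
$$\sum_{j\ge1}a_j^2\rho_{xy}^j\le|\rho_{xy}|\operatorname{Var}f(G).$$
For $x\ne y$ we have $\mathbb E\rho_{xy}^2=1/k$, so $\mathbb E|\rho_{xy}|\le k^{-1/2}$. Averaging over $x$ and $y$ gives the claim. □

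For an integer $p\ge1$ let
$$q_p(t)=\frac{t^{2p}}{\mathbb E\,G^{2p}},\qquad d_p=\mathbb E\max\{q_p(G)-1,0\}=\tfrac12\,\mathbb E|q_p(G)-1| .$$
Integration gives $d_1=\sqrt{2/(\pi e)}=0.4839\ldots$ Moreover, $1-d_p=\mathbb E\min\{q_p(G),1\}$ and $q_p\to0$ pointwise. Hence $d_p\to1$ as $p\to\infty$.

**Theorem 1.** For every integer $p\ge1$ and every $0<\varepsilon<1$ there are positive constants $C$, $c$ and $N_0$ with the following property. For any variables with $N\ge N_0$ joint states, there is a probability table $P$ such that

1. $\operatorname{rank}(P)\le C(\log N)^{8p}$;
2. every probability table $Q$ with $\operatorname{mon}(Q)\le cN/\log^3N$ satisfies $\operatorname{dist}(P,Q)\ge d_p-\varepsilon$;
3. the uniform probability table is at distance at most $d_p+\varepsilon$ from $P$.

In particular, there are probability tables of rank $O(\log^8N)$ and monotone complexity $\Omega(N/\log^3N)$.

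**Proof.** Write $q=q_p$ and $\eta=\varepsilon/4$. By approximating the indicator of $\{t:q(t)>1\}$, choose a Lipschitz function $w:\mathbb R\to[0,1]$ with
$$\mathbb E\big[(q(G)-1)\,w(G)\big]\ge d_p-\eta. \tag{5}$$
Take $K$ and $k$ from Lemma 2 and define
$$Z=\operatorname{avg}_{\mathcal X}q(g),\qquad P(x)=\frac{q(g(x))}{NZ}.$$
An entrywise product of tables of rank one has rank at most one. Thus $\operatorname{rank}(P)\le k^{2p}$, which is the first assertion.

Apply Lemma 3 to $q$, $q^2$, $qw$ and $|q-1|$. In particular, $Z\to1$ in probability as $N\to\infty$. With probability tending to one, the third assertion holds, (3) holds for all $K$-rectangles, and
$$Z\ge\tfrac12,\qquad \operatorname{avg}_{\mathcal X}q(g)^2\le2\,\mathbb E\,q(G)^2,\qquad \sum_xP(x)\,w(g(x))\ge\mathbb E[q(G)w(G)]-\eta. \tag{6}$$
Fix such an outcome.

Let $Q$ be as in the second assertion. Apply Lemma 1 with $L=K$ and the family of all $K$-element sets. We obtain $Q=\varrho+\sigma$, where the support $D$ of $\sigma$ satisfies $|D|/N\le 2cK^3/\log^3N$. Since $K=O(\log N)$, the Cauchy–Schwarz inequality and (6) give
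$$\sum_{x\in D}P(x)\le2\Big(2\,\mathbb E\,q(G)^2\cdot\frac{|D|}N\Big)^{1/2}\le\eta,$$
provided that $c$ is small enough in terms of $p$ and $\varepsilon$.

Outside $D$ we have $Q=\varrho$. The table $\varrho$ is a nonnegative combination of indicators of $K$-rectangles and has total mass at most one. By (3),
$$\sum_{x\notin D}Q(x)\,w(g(x))\le\mathbb E\,w(G)+\eta .$$
The function $w(g(x))\,I(x\notin D)$ takes values in $[0,1]$. Using (5) and (6), we conclude that
$$\operatorname{dist}(P,Q)\ge\sum_{x\notin D}(P(x)-Q(x))\,w(g(x))\ge\mathbb E[q(G)w(G)]-\mathbb E\,w(G)-3\eta\ge d_p-\varepsilon .$$
The last sentence of the theorem follows by taking $p=1$, $\varepsilon<d_1$ and $Q=P$. □

**Remark.** Below the size $cN/\log^3N$, no monotone circuit approximates $P$ better than the uniform table does, up to $2\varepsilon$. Since $d_p\to1$, the error can be forced above any constant less than one while the rank remains polylogarithmic.

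### 3.2. Fixed dimension and constant rank

For tables of constant rank we use a test that depends only on very small values of $g$. The table $g^2$ has a double zero at $g=0$. We show that the density of an inner product of two independent, well spread vectors cannot behave in this way. The reason is that it is a mixture of convolutions of smooth densities.

**Lemma 4.** There is an absolute constant $M\ge1$ with the following property. Let $f_1,f_2$ be four times continuously differentiable probability densities on $\mathbb R$ with $|f_j^{(4)}|\le H_j$. For $\delta>0$ and $|t|,|t'|\le\delta$,
$$(f_1*f_2)(t)\le M\,(f_1*f_2)(t')+4\delta^4(H_1+H_2).$$

**Proof.** Let $J$ be an interval of length between $\delta$ and $3\delta$. Let $f\ge0$ satisfy $|f^{(4)}|\le H$, and define
$$y(f,J)=\sup\big\{y:\ |\{s\in J:f(s)<y\}|\le\delta/4\big\},$$
where $|\cdot|$ is Lebesgue measure. Then $f\ge y(f,J)$ on $J$ outside a set of measure at most $\delta/4$.

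For $y>y(f,J)$, the set $\{s\in J:f(s)<y\}$ has measure greater than $\delta/4$. A greedy choice finds four points in it at mutual distances at least $\delta/24$. On $J$, each Lagrange basis polynomial for these points is at most $72^3$ in absolute value, and the interpolation error is at most $H(3\delta)^4/24$. With $C_0=4\cdot72^3$ we obtain
$$f\le C_0\,y(f,J)+4H\delta^4\quad\text{on }J. \tag{7}$$

Partition $\mathbb R$ into intervals $J$ of length $\delta$. Put $J^*=[-\delta,\delta]-J$ and
$$\Sigma=\sum_Jy(f_1,J)\,y(f_2,J^*).$$
Let $e_j=4H_j\delta^4$ and $a_+=\max\{a,0\}$. For $a_1,a_2\ge0$ we have
$$a_1a_2\le(a_1-e_1)_+(a_2-e_2)_++e_1a_2+e_2a_1 .$$
Apply this to $a_1=f_1(s)$ and $a_2=f_2(t-s)$, use (7), and integrate over $s$. This gives
$$(f_1*f_2)(t)\le C_0^2\,\delta\,\Sigma+e_1+e_2 .$$

On the other hand, each $J$ has a subset of measure at least $\delta/2$ on which both $f_1(s)\ge y(f_1,J)$ and $f_2(t'-s)\ge y(f_2,J^*)$. Hence $(f_1*f_2)(t')\ge\delta\Sigma/2$, and we may take $M=2C_0^2$. □

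**Lemma 5.** Let $h\ge12$. Let $U,V$ be independent random vectors in $[-\omega,\omega]^{2h}$ with densities at most $\Delta$, and put $\tau_0=8\pi\omega^2\Delta^{2/h}$. For $\delta>0$ and $0<\gamma\le1$,
$$\Pr(|\langle U,V\rangle|\le\delta)\le\frac M\gamma\Pr(|\langle U,V\rangle|\le\gamma\delta)+16\,\tau_0^5\delta^5 .$$

**Proof.** Split the vectors into halves, $U=(U',U'')$ and $V=(V',V'')$, and condition on $(U',V'')$. The summands $\langle U',V'\rangle$ and $\langle U'',V''\rangle$ are then independent. Let $\hat f_1,\hat f_2$ be their conditional characteristic functions.

Let $\beta$ be the density of $V$, and let $\beta_{v''}$ be the conditional density of $V'$ given $V''=v''$. Then $\hat f_1(\tau)=\hat\beta_{V''}(\tau U')$. The vector $U'$ is independent of $V''$ and has density at most $\Delta(2\omega)^h$. By Plancherel's identity,
$$\mathbb E|\hat f_1(\tau)|^2\le\Delta(2\omega)^h\Big(\frac{2\pi}{|\tau|}\Big)^h\,\mathbb E\int\beta_{V''}(v')^2\,dv' .$$
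The last expectation equals $\iint\beta(v',v'')\,\beta_{v''}(v')\,dv'\,dv''$, which is at most $\Delta(2\omega)^h$. So $\mathbb E|\hat f_1(\tau)|^2\le(\tau_0/|\tau|)^h$. The same holds for $\hat f_2$. Since $h\ge12$,
$$\mathbb E|\hat f_j(\tau)|\le\min\{1,(\tau_0/|\tau|)^6\}.$$

It follows that $H_j=(2\pi)^{-1}\int\tau^4|\hat f_j(\tau)|\,d\tau$ satisfies $\mathbb E H_j\le\tau_0^5$. By Fourier inversion, both summands almost surely have four times continuously differentiable conditional densities $f_j$, with $|f_j^{(4)}|\le H_j$.

Now apply Lemma 4. Integrate over $t\in[-\delta,\delta]$, average over $t'\in[-\gamma\delta,\gamma\delta]$, and take the expectation over $(U',V'')$. □

**Theorem 2.** Let $m\ge2$ and $0<\varepsilon\le1$. For every sufficiently large $n$ there is a probability table $P$ on $m$ variables with $n$ states each such that
$$\operatorname{rank}(P)\le C\,m^4/\varepsilon^2\qquad\text{and}\qquad\operatorname{mon}(P)\ge n^{m-\varepsilon},$$
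where $C$ is an absolute constant.

**Proof.** Fix the constants
$$\kappa=\frac{\varepsilon}{62m},\qquad h=\lceil50m/\kappa\rceil,\qquad\gamma=\frac1{2M},$$
and put
$$\delta=n^{-\kappa},\qquad\eta=\delta^4,\qquad\zeta=n^{-4m},\qquad\ell=\lceil\eta^{-3}\rceil,\qquad K=\lceil\eta^{-5}\rceil .$$
Throughout the proof $n$ is large, and implicit constants may depend on $m$ and $\varepsilon$.

Choose all the numbers $\varphi_{i,b}(a)$, $b\le2h$, independently and uniformly from $[1,2]$. Define
$$g(x)=\sum_{b=1}^{2h}(-1)^b\prod_{i=1}^m\varphi_{i,b}(x_i),$$
and let $P$ be proportional to $g^2$. Its rank is at most $4h^2$, as required. Also $g^2=O(1)$ everywhere. Our test function is
$$w(t)=\frac\gamma M\,I(|t|\le\delta)-I(|t|\le\gamma\delta),$$
which takes values in $[-1,1]$.

*Step 1. The table correlates with the test.* Each $g(x)$ is the difference of two independent copies of a bounded variable with a bounded density. Hence its density $\theta$ is continuous and $\theta(0)>0$. This density does not depend on $n$. Consequently,
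$$\mathbb E\big[g(x)^2w(g(x))\big]=\Big(\tfrac23\theta(0)\big(\gamma/M-\gamma^3\big)+o(1)\Big)\delta^3,$$
and $\gamma/M>\gamma^3$.

The values $g(x)$ and $g(y)$ are independent unless $x$ and $y$ agree in some coordinate. That happens for at most a fraction $m/n$ of the pairs. Since $|t^2w(t)|\le\delta^2$, the variance of $\operatorname{avg}_{\mathcal X}g^2w(g)$ is at most $m\delta^4/n=o(\delta^6)$. So there is a constant $c_1>0$ such that, with probability tending to one,
$$\operatorname{avg}_{\mathcal X}g^2w(g)\ge c_1\delta^3. \tag{8}$$

*Step 2. Rectangles with independent rows and columns.* Call $A\subseteq\mathcal X_S$ a *sunflower* if $|A|=K$ and, in each coordinate, its elements are either all equal or pairwise distinct. The Erdős–Rado lemma [10] states that among more than $j!(K-1)^j$ distinct sets of size $j$ there are $K$ sets whose pairwise intersections all coincide. Apply it to the sets $\{(i,x_i):i\in S\}$. It shows that the family of sunflowers satisfies the assumption of Lemma 1 with $L=m!K^m$.

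Consider a product $A\times B$ of two sunflowers on complementary sets of coordinates. Let $S_0$ be the set of coordinates that are constant on $A\times B$. Let $S_1$ and $S_2$ be the sets of coordinates that vary in $A$ and in $B$, respectively. Both $S_1$ and $S_2$ are nonempty. The partition $(S_0,S_1,S_2)$ together with the constant values on $S_0$ is the *frame* of the product.

To the elements of $A$ and $B$ assign, respectively, the *rows* and *columns*
$$u=\Big((-1)^b\prod_{i\in S_0\cup S_1}\varphi_{i,b}(x_i)\Big)_{b\le2h},\qquad v=\Big(\prod_{i\in S_2}\varphi_{i,b}(x_i)\Big)_{b\le2h}.$$
Then $g(x)=\langle u,v\rangle$. Write $W(u,v)=w(\langle u,v\rangle)$.

Condition on the numbers $\varphi_{i,b}(x_i)$ with $i\in S_0$. The $K$ rows and $K$ columns are then independent, because they involve disjoint sets of the remaining random numbers. The rows have a common distribution $\alpha$, and the columns a common distribution $\beta$. These distributions depend only on the frame and the conditioned numbers. Both are supported in $[-2^m,2^m]^{2h}$. Both have density at most one, since their coordinates are independent and each is a uniform variable on $[1,2]$ times an independent factor of absolute value at least one.

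Let $\mathcal A,\mathcal B$ be measurable sets with $\alpha(\mathcal A)\ge\zeta$ and $\beta(\mathcal B)\ge\zeta$. Apply Lemma 5 to $\alpha$ conditioned on $\mathcal A$ and $\beta$ conditioned on $\mathcal B$, with $\Delta=1/\zeta$. Here
$$\tau_0=8\pi\,4^m\,n^{8m/h}\le\delta^{-1/6},$$
so $16\tau_0^5\delta^5\le\eta$. For independent $U\sim\alpha$ and $V\sim\beta$ we obtain
$$\mathbb E\big[W(U,V)\mid U\in\mathcal A,\ V\in\mathcal B\big]\le\eta. \tag{9}$$

*Step 3. An unlikely event.* For a sequence $z=(z_1,\dots,z_\ell)$ of columns, with repetitions allowed, put
$$W_z(u)=\frac1\ell\sum_{j=1}^\ell W(u,z_j),\qquad\mathcal A_z=\{u:W_z(u)>4\eta\}.$$
If $\alpha(\mathcal A_z)\ge\zeta$, also put
$$\mathcal B_z=\big\{v:\ \mathbb E[W(U,v)\mid U\in\mathcal A_z]>\eta\big\}.$$
By (9), $\beta(\mathcal B_z)<\zeta$.

Let $\mathcal E$ be the event that, for some product of two sunflowers and some sequence $z$ of its columns, one of the following holds:

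(a) $\alpha(\mathcal A_z)<\zeta$, and $\ell$ of the rows lie in $\mathcal A_z$;

(b) $\alpha(\mathcal A_z)\ge\zeta$, and $\ell$ of the columns not used in $z$ lie in $\mathcal B_z$.

An occurrence of either case is specified by a frame, the $\ell$ tuples of states that give $z$, and the $\ell$ further tuples. The other elements of the sunflowers need not be specified. Each case therefore has at most $3^mn^{m+2m\ell}$ specifications.

Fix a specification that arises from a product of sunflowers. Condition on the numbers belonging to $S_0$ and on $z$. The $\ell$ further vectors are independent, and each must fall into a fixed set of probability less than $\zeta$. Hence
$$\Pr(\mathcal E)\le2\cdot3^m\,n^{m+2m\ell}\,\zeta^\ell\longrightarrow0 .$$
From now on fix an outcome for which (8) holds and $\mathcal E$ does not.

*Step 4. Products of sunflowers correlate much less with the test.* We claim that every such product satisfies
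$$\operatorname{avg}_{A\times B}w(g)\le7\eta. \tag{10}$$
Suppose that this fails for a product with columns $v_1,\dots,v_K$. Let $\overline W(u)=K^{-1}\sum_jW(u,v_j)$.

Draw $z$ uniformly from these columns, with replacement. By Hoeffding's bound, for each $u$ the inequality
$$|W_z(u)-\overline W(u)|\le\eta \tag{11}$$
fails with probability at most $2e^{-1/(2\eta)}$. This is eventually smaller than any fixed negative power of $n$. By a union bound and Markov's inequality, there is a $z$ for which (11) holds at all $K$ rows and fails only on a set of $\alpha$-measure at most $\eta\zeta/2$.

The average of $\overline W$ over the rows exceeds $7\eta$, and $\overline W\le1$. So at least $2\eta K\ge\ell$ rows have $\overline W>5\eta$. By (11), these rows lie in $\mathcal A_z$. Since (a) is excluded, $\alpha(\mathcal A_z)\ge\zeta$.

By (11) again, $\overline W>3\eta$ on $\mathcal A_z$, except on a part of relative measure at most $\eta/2$. Therefore
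$$\frac1K\sum_{j=1}^K\mathbb E[W(U,v_j)\mid U\in\mathcal A_z]\ge3\eta\Big(1-\frac\eta2\Big)-\frac\eta2\ge2\eta .$$
Each expectation is at most one, so at least $\eta K\ge2\ell$ columns lie in $\mathcal B_z$. At least $\ell$ of them are not used in $z$. This is case (b), a contradiction. Thus (10) holds.

*Step 5. Conclusion.* Apply Lemma 1 to $P$ with the family of sunflowers, and rescale the result to $g^2=\varrho+\sigma$. Both summands lie between $0$ and $g^2=O(1)$. Multiply by $w(g)$ and sum over all $N=n^m$ entries. By (8) and (10),
$$c_1\delta^3N\le7\eta\sum_x\varrho(x)+\sum_x\sigma(x)=O(\delta^4N)+O\big(L^3\operatorname{mon}(P)\big).$$
Since $L=O(\delta^{-20m})$, it follows that
$$\operatorname{mon}(P)=\Omega\big(n^{m-(60m+3)\kappa}\big).$$
Finally, $(60m+3)\kappa<\varepsilon$ for $m\ge2$. □

### 3.3. Polynomials and nonnegative decompositions

A rank-one decomposition expresses the network polynomial as a sum of products of linear forms, that is, as a circuit of depth three. The two theorems therefore give separations in arithmetic complexity.

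**Corollary 1.** There are families of multilinear polynomials with nonnegative coefficients and the following parameters. In the last two rows, $d\ge2$ and $0<\varepsilon\le1$ are fixed.

| variables | degree | depth-three size | monotone size |
|---|---|---|---|
| $m$ | at most $m$ | $O(m^9)$ | $\Omega(2^m/m^4)$ |
| $n$ | $d$ | $O(n\log^8n)$ | $\Omega(n^d/\log^3n)$ |
| $n$ | $d$ | $O(n)$ | $\Omega(n^{d-\varepsilon})$ |

**Proof.** For the last two rows, take the network polynomials of the tables in Theorems 1 and 2 on $d$ variables with $\lfloor n/d\rfloor$ states each.

For the first row, take the table $P$ of Theorem 1 on $m$ binary variables with $p=1$, and set every $\lambda_{i,0}$ to one in $F_P$. Consider a monotone circuit of size $s$ for the resulting polynomial, with zero nodes and unused nodes removed. Since the output is multilinear, the two children of a product node involve disjoint sets of indeterminates.

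At every sum node, multiply each child by $\lambda_{i,0}$ for all $i$ such that $\lambda_{i,1}$ occurs only in the other child. Multiply the output by $\lambda_{i,0}$ for all $i$ such that $\lambda_{i,1}$ does not occur in it. This gives a monotone circuit of size $O(ms)$ for $F_P$. Hence $s=\Omega(2^m/m^4)$. □

Every nonnegative table on $m$ variables with $n$ states each has a decomposition with nonnegative vectors of length $n^{m-1}$. A constant real rank does not guarantee a much shorter one.

**Corollary 2.** For the tables of Theorem 2, every rank-one decomposition with nonnegative vectors has length $\Omega(n^{m-1-\varepsilon})$.

**Proof.** Such a decomposition of length $s$ is a monotone circuit of size $O(smn)$. □

## 4. APPROXIMATION OF TABLES OF VERY SMALL RANK

Theorem 1 tolerates a constant error, while Theorem 2 has constant rank. A standard covering argument shows that these two features cannot be combined.

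**Proposition 1.** Let $P$ be a probability table of rank at most $r$ and let $\varepsilon>0$. There is a probability table $Q$ with $\operatorname{dist}(P,Q)\le\varepsilon$ and
$$\operatorname{mon}(Q)=O\Big((1+m/\varepsilon)^r\sum_{i=1}^m|\mathcal X_i|\Big).$$

**Proof.** For $j=0,\dots,m$, let $\mathcal C_j$ be the set of conditional distributions of $X_{j+1},\dots,X_m$ given values $x_1,\dots,x_j$ of positive probability. It lies in the $\ell_1$ unit ball of a space of dimension at most $r$. Choose a maximal subset $\mathcal N_j\subseteq\mathcal C_j$ with pairwise $\ell_1$ distances greater than $2\varepsilon/m$. Comparing the volumes of balls gives $|\mathcal N_j|\le(1+m/\varepsilon)^r$.

We define a probability table $Q_\pi$ for every $\pi\in\mathcal N_j$ by downward induction on $j$. For $j=m$ it is the scalar one. For $j<m$, let $\pi(a)$ be the probability of $X_{j+1}=a$ under $\pi$. If it is positive, the corresponding conditional distribution belongs to $\mathcal C_{j+1}$. It is therefore within $\ell_1$ distance $2\varepsilon/m$ of some $\pi_a\in\mathcal N_{j+1}$. Put
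$$F_{Q_\pi}=\sum_{a:\,\pi(a)>0}\pi(a)\,\lambda_{j+1,a}\,F_{Q_{\pi_a}} .$$
This uses $O(|\mathcal X_{j+1}|)$ new nodes. By induction, $\operatorname{dist}(\pi,Q_\pi)\le(m-j)\varepsilon/m$. Since $\mathcal N_0=\{P\}$, we may take $Q=Q_P$. □

Consequently, any table that needs monotone size $\Omega(N/\log^3N)$ at a fixed positive error has rank $\Omega(m/\log m)$ when the variables are binary. For a fixed number $m\ge2$ of variables with $n$ states each, its rank is $\Omega(\log n)$. In both cases the rank in Theorem 1 is optimal up to the power of the logarithm.

## 5. CONCLUSIONS

Negative entries in a tensor rank-one decomposition cannot in general be replaced by a better choice of auxiliary variables. For binary variables they can reduce the cost of inference from $2^m/\operatorname{poly}(m)$ to a polynomial in $m$, even when the monotone competitor is allowed any fixed error below one. For a fixed number of variables with $n$ states each, a constant number of signed terms can reduce the cost of exact inference from $n^{m-\varepsilon}$ to $O(n)$.

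We leave three questions open. The first is to construct such tables deterministically and efficiently. The second is to remove the factor $\log^3N$ for exact computation, which would answer the question of [4] in its literal form. The third is whether a rank depending only on $\varepsilon$ can force monotone complexity $2^{(1-\varepsilon)m}$ for binary variables.

## REFERENCES

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski: Random sampling and approximation of MAX-CSPs. J. Comput. System Sci. *67* (2003), 212–243.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar: An information statistics approach to data stream and communication complexity. J. Comput. System Sci. *68* (2004), 702–732.

[3] S. Boucheron, G. Lugosi, and P. Massart: Concentration Inequalities. Oxford University Press, Oxford 2013.

[4] B. Cavalar, T. B. Fabris, P. Mukhopadhyay, S. Srinivasan, and A. Yehudayoff: Negations are powerful even in small depth. arXiv:2512.19515, 2025.

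[5] A. Chattopadhyay, R. Datta, U. Ghosal, and P. Mukhopadhyay: Monotone complexity of spanning tree polynomial re-visited. In: Proc. Innovations in Theoretical Computer Science (ITCS), 2022.

[6] A. Chattopadhyay, R. Datta, and P. Mukhopadhyay: Lower bounds for monotone arithmetic circuits via communication complexity. In: Proc. 53rd ACM Symposium on Theory of Computing (STOC), 2021.

[7] B. Chor and O. Goldreich: Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput. *17* (1988), 230–261.

[8] A. Darwiche: A differential approach to inference in Bayesian networks. J. ACM *50* (2003), 280–305.

[9] F. J. Díez and S. F. Galán: An efficient factorization for the noisy MAX. Internat. J. Intelligent Systems *18* (2003), 165–177.

[10] P. Erdős and R. Rado: Intersection theorems for systems of sets. J. London Math. Soc. *35* (1960), 85–90.

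[11] S. B. Gashkov and I. S. Sergeev: A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. Sbornik: Mathematics *203* (2012), 1411–1447.

[12] I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac: Expressive power of tensor-network factorizations for probabilistic modeling. In: Advances in Neural Information Processing Systems 32, 2019.

[13] M. Kwan, L. Sauermann, and Y. Zhao: Extension complexity of low-dimensional polytopes. Trans. Amer. Math. Soc. *375* (2022); arXiv:2006.08836.

[14] L. Loconte, A. M. Sladek, S. Mengel, M. Trapp, A. Solin, N. Gillis, and A. Vergari: Subtractive mixture models via squaring: representation and learning. In: Proc. Internat. Conference on Learning Representations (ICLR), 2024.

[15] K. G. Olesen, U. Kjærulff, F. Jensen, F. V. Jensen, B. Falck, S. Andreassen, and S. K. Andersen: A MUNIN network for the median nerve – a case study on loops. Applied Artificial Intelligence *3* (1989), 384–403.

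[16] A. A. Razborov: On the distributional complexity of disjointness. Theoret. Comput. Sci. *106* (1992), 385–390.

[17] P. Savicky and J. Vomlel: Exploiting tensor rank-one decomposition in probabilistic inference. Kybernetika *43* (2007), 747–764.

[18] L. G. Valiant: Negation can be exponentially powerful. Theoret. Comput. Sci. *12* (1980), 303–314.

[19] d-DNNF is not polynomially closed under negation. Preprint, arXiv:2612.32138, 2026.
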